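# Lower Bounds for Joint Learning of Linear Time-Invariant Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ linear systems of dimension $d$, each observed for $T$ steps, whose transition matrices lie within distance $\zeta$ of a shared $k$-dimensional space. The guarantees of Modi, Faradonbeh, Tewari and Michailidis depend in three ways on a condition number $\kappa$, which can be exponential in the size of the Jordan blocks. They require $T\gtrsim d\log\kappa$, their per-system error contains $k\log\kappa/T$, and misspecification costs $\kappa\zeta^2$. We show that no estimator removes any of these dependencies, even if the basis is known, the noise is standard Gaussian, and $M$ is arbitrarily large. At $T\asymp d\log\kappa$, the rate $k\log\kappa/T$ is minimax optimal up to a constant for $d\le k\le d^2/\log\kappa$. At the same length, an exponentially small misspecification of two known matrices forces error $d^2/T$, and the exponent of $\kappa$ in $\kappa\zeta^2$ cannot be lowered. For trajectories shorter by a logarithmic factor, the error is exponential in $(d\log\kappa)/T$.

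*Keywords:* Multiple Linear Systems; Minimax Lower Bounds; Finite Time Identification; Misspecification.

## 1 Introduction

Trajectories of related dynamical systems can be pooled to learn what the systems have in common. Modi et al. [1] analyze this for linear time-invariant (LTI) systems whose transition matrices are approximately combinations of $k$ shared matrices. For noise of unit variance, fixed confidence, and $T\gtrsim d\log\kappa$, their estimator satisfies

$$\frac1M\sum_{m=1}^M\|\widehat A_m-A_m\|_F^2\lesssim \frac{k\log\kappa}{T}+\frac{d^2k\log(\kappa dT)}{MT}+\kappa\zeta^2. \tag{1}$$

Here $\kappa$ bounds the squared magnitude of the states. Large Jordan blocks can make $\log\kappa$ of order $d$. It is asserted in [1] that every estimator suffers from this extra dimension factor, and suggested that the sensitivity to misspecification is also unavoidable when there are unit roots. Neither statement is proved there.

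Existing lower bounds do not settle these questions. The term $d\log\kappa$ also appears in upper bounds for one system [2–4], but the lower bounds of [2, 5, 6] do not exhibit it. The exponential lower bounds of [7, 8] rely on degenerate noise or partial observation. The sharper upper bounds of [9] concern strictly stable systems or many trajectories of one system. In multitask learning, [10] gives upper bounds for dependent data, and [11, 12] give minimax rates for independent samples.

Closest to our question are results on dependent regressors. Lai and Wei [13] show that least squares can fail when the logarithm of the largest design eigenvalue is comparable to the smallest one. Naeem and Pajic [14] report failures of least squares for large Jordan blocks. Both concern one estimator. Khamaru et al. [15] give a logarithmic lower bound for all estimators, but for a normalized loss and freely chosen adaptive designs. We know of no earlier lower bound for fully observed, non-explosive LTI systems with isotropic noise in which the growth of the states increases the error of every estimator.

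We prove three such bounds, one for each theorem of [1]. They rest on a narrow-band random signal that can be produced in two ways: by feedback through a Jordan block of size $p\asymp\log\kappa$, or, almost exactly, by a weak coupling to an autonomous system of dimension $O(d)$. We place one signal near frequency $0$ and another near $\pi$. The data cannot reveal which of them comes from feedback, and the two explanations have the same noise variance. Yet they differ by about $pd/T$ in an entry of the transition matrix.

Several ingredients are classical: the innovations representation [16], the time–bandwidth count for narrow-band signals [17], Le Cam's comparison of mixtures, and the Gaussian-prior bound for regression [6, Lemma 6.1]. The autonomous system plays the role of incidental trends in panel data [18]. The proof of Theorem 1 uses the cross-relation of blind channel identification [19], and gives a non-explosive analogue of the degeneracy caused by repeated explosive roots [3, 20].

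Section 2 formulates the problem, and Sections 3 and 4 state the results. Sections 5–8 contain the proofs, and Section 9 concludes.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The size of the largest Jordan block of $A$ is $l^*(A)$. The constants $C,C_0,C_1$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, are universal; $C$ may change between occurrences. A scalar sequence $y(1),\dots,y(T)$ is identified with $y\in\mathbb R^T$.

## 2 Problem Formulation

For $m=1,\dots,M$, we observe $x_m(0),\dots,x_m(T)$, where

$$x_m(t+1)=A_mx_m(t)+\eta_m(t+1),\qquad x_m(0)=x_0,$$

and the vectors $\eta_m(t)\sim N(0,I_d)$ are independent. The sample covariance matrix is $\Sigma_m=\sum_{t=0}^{T-1}x_m(t)x_m(t)^\top$.

**Definition 1.** Fix a subspace $\mathcal S\subset\mathbb R^{d\times d}$, an initial state $x_0$, and numbers $\zeta\ge0$, $\kappa\ge1$. A matrix $A$ is *admissible* if its spectral radius is at most one, its Frobenius distance from $\mathcal S$ is at most $\zeta$, and its trajectory satisfies $\mathbb E\|x(t)\|^2\le\kappa$ for $0\le t\le T$.

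**Definition 2.** The *minimax error* $\mathcal R(k,\zeta,\kappa)$ is the supremum of those $r$ for which some pair $(\mathcal S,x_0)$ with $\dim\mathcal S\le k$ satisfies

$$\inf_{\widehat A_1,\dots,\widehat A_M}\ \sup_{A_1,\dots,A_M\text{ admissible}}\ \mathbb P\Big[\frac1M\sum_{m=1}^M\|\widehat A_m-A_m\|_F^2\ge r\Big]\ge\frac14 .$$

We write $\mathcal R_0$ when $x_0=0$ is required.

The estimators may use $\mathcal S$ and all $M$ trajectories. Lower bounds on $\mathcal R$ therefore also hold when the basis is unknown.

In [1], $\kappa$ is an explicit majorant of the states computed from the Jordan form. We use their actual magnitude instead. The argument of [1] then gives the following benchmark, which is (1) without the cost of learning the basis. A proof is included in Section 8.

**Proposition 1.** If $\kappa\ge T\ge Cd\log\kappa$ and $T\ge2$, then $\mathcal R(k,\zeta,\kappa)\lesssim k\log\kappa/T+\kappa\zeta^2$.

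The lower bounds involve a growth parameter $L$ in the following range, where $C_1$ is sufficiently large.

**Assumption 1.** We have $T\ge d\ge2$ and $C_1\log T\le L\le d$.

## 3 Limits of Joint Learning

The first result concerns the required trajectory length.

**Theorem 1 (Covariance matrices).** Suppose that Assumption 1 holds and $C_1T\log T\le dL$. Then, for every $M$,

$$\mathcal R_0(d,0,e^L)\ge\exp\Big(\frac{dL}{C_1T}\Big).$$

Moreover, each system in the construction satisfies $\lambda_{\min}(\Sigma_m)\le\exp(-dL/(C_1T))$ with probability at least $0.9$.

Thus the condition $T\gtrsim d\log\kappa$ is necessary up to a factor $\log T$. Below that length the sample covariance can be almost singular, although $T\gg d$ and every coordinate receives independent unit noise.

The next result also covers longer trajectories.

**Theorem 2 (Estimation error).** Under Assumption 1, for every $M$ and every $k\ge d$,

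$$\mathcal R(k,0,e^L)\gtrsim\frac{\min(kL,\,d^2)}{T}\cdot\frac{dL}{T}.$$

Together with Proposition 1, this determines the minimax error at the length where the guarantees of [1] begin. For $T=\lceil Cd\log\kappa\rceil$, with $L=\log\kappa$ as in Assumption 1,

$$\mathcal R(k,0,\kappa)\asymp\frac{k\log\kappa}{T}\qquad\text{whenever } d\le k\le \frac{d^2}{\log\kappa}.$$

For longer trajectories, the lower bound stays of larger order than the parametric rate $k/T$ as long as $T\ll d\log^2\kappa$. For $L=k=d$ and $T\asymp d^2$, the error is of order $d^2/T$, the parametric rate for a matrix with no structure. At this length, the condition $k\le d$ found in [1] for a gain from joint learning cannot be relaxed by more than a constant factor.

The matrices in both theorems satisfy

$$l^*(A_m)\asymp L,\qquad \|A_m\|\le T^{O(1)}e^{O(dL/T)}. \tag{2}$$

So the lost factor is of the order of the largest Jordan block, and the entries are polynomial in $T$ when $T\log T\gtrsim dL$.

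Taking $M=1$ and $L=d$ in Theorem 1 gives a consequence for ordinary system identification. A non-explosive system with polynomially bounded entries and isotropic noise, started at rest, can require $\Omega(d^2/\log d)$ observations to reach constant error. The error in our proof lies in one row, so this holds in operator norm too. It matches the $O(d^2\log d)$ upper bound that follows from [2] and [7, Lemma 1], up to logarithms.

## 4 Sensitivity to Misspecifications

Under misspecification, two or three basis matrices are enough for the lower bounds.

**Theorem 3.** Under Assumption 1, for every $M$ and every $\zeta\in(0,1]$,

$$\mathcal R(2,\zeta,e^L/\zeta^2)\gtrsim\frac{d^2}{T}\cdot\frac{dL}{T}. \tag{3}$$

If also $C_1T\log T\le dL$, then

$$\mathcal R_0(3,\zeta,e^L/\zeta^2)\ge\exp\Big(\frac{dL}{C_1T}\Big). \tag{4}$$

The right-hand sides do not depend on $\zeta$. In (3), the matrices have unit roots and satisfy (2). Each is within $\zeta$ of one of two known matrices, and no estimator can tell which. For $\zeta^2=e^{-L}$ and $T=\lceil CdL\rceil$, this misspecification raises the minimax error from $O(L/T)$ to $\Omega(d^2/T)$.

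It follows that $\kappa\zeta^2$ in Proposition 1 cannot be replaced by $\mathrm{poly}(d,T)\,\kappa^\alpha\zeta^2$ for any fixed $\alpha\in[0,1)$. Indeed, take

$$L=d,\qquad \zeta^2=e^{-d(1+\alpha)/(1-\alpha)},\qquad \kappa=e^d/\zeta^2,\qquad T=\lceil Cd\log\kappa\rceil .$$

As $d\to\infty$, the bound (3) stays above a positive constant, whereas $\log\kappa/T\lesssim1/d$ and $\kappa^\alpha\zeta^2=e^{-d}$.

## 5 A Narrow-Band Signal and Its Whitening Filter

Throughout the proofs, $T$ exceeds a universal constant, $p$ is an integer, and

$$3\log T\le p\le q\le T/10,\qquad \gamma=q/T,\qquad\lambda=1-\gamma. \tag{5}$$

Using only (5) and $d\le T$, we will bound the second moments of the states by $e^{C_0p}/\zeta^2$, for a universal $C_0\ge100$. We then choose

$$p=\lfloor L/C_0\rfloor,\qquad q=d/100. \tag{6}$$

For large enough $C_1\ge8000C_0$, Assumption 1 makes $T$ large and implies (5) and $p\ge L/(2C_0)$.

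### 5.1 The filter

Take a minimal real realization

$$\Psi(z)=\Big(\frac{2\gamma}{z-\lambda}\Big)^p=c^\top(zI-J)^{-1}g .$$

The matrix $J$ is similar to one Jordan block of size $p$ with eigenvalue $\lambda$.

We use standard facts about the steady-state Kalman filter [16]. Since $J$ is stable, there is $P\succeq0$ such that, with

$$\sigma^2=1+c^\top Pc,\qquad b=JPc/\sigma^2,\qquad G=J-bc^\top,$$

the matrix $G$ has spectral radius less than one and

$$P=JPJ^\top+gg^\top-\sigma^2bb^\top=GPG^\top+gg^\top+bb^\top. \tag{7}$$

The associated spectral factorization is

$$\sigma^2\det(zI-G)\det(z^{-1}I-G)=\big[(z-\lambda)(z^{-1}-\lambda)\big]^p+(2\gamma)^{2p}. \tag{8}$$

The pair $(G,[g\ \ b])$ is controllable because $(J,g)$ is, so (7) gives $P\succ0$. We change coordinates to make $P=I$, and put $a=c^\top b=\operatorname{tr}(J-G)$.

Let $\mathbf s(1)\sim N(0,I_p)$ and $\xi,\varepsilon\sim N(0,I_T)$ be independent. Define the signal $s\in\mathbb R^T$ by

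$$\mathbf s(t+1)=J\mathbf s(t)+g\xi(t),\qquad s(t)=c^\top\mathbf s(t).$$

For $\tau=\pm1$, define the invertible matrix $H_\tau$ by

$$(H_\tau y)(t)=y(t)-\sum_{j=1}^{t-1}\tau^jc^\top G^{j-1}b\;y(t-j).$$

Let $U=\operatorname{diag}(1,-1,1,\dots)$, so that $H_-=UH_+U$, and write $y^+=y$ and $y^-=Uy$. The vector $H_+(s+\varepsilon)$ consists of the Kalman innovations, which are independent with variance $\sigma^2$. Since $U\varepsilon$ has the law of $\varepsilon$,

$$H_\tau(s^\tau+\varepsilon)\sim N(0,\sigma^2I_T)\qquad\text{for both signs }\tau. \tag{9}$$

**Lemma 1.**

(a) $\|G\|,\|g\|,\|b\|\le1$, $\ \|c\|\le\sigma$, and $\|J^t\|\le1+2^pt$.

(b) $p\gamma/5\le\log\sigma^2\le3p\gamma$ and $a\ge p\gamma/5$.

(c) If $8\gamma\le|\omega|\le\pi$, then $|\Psi(e^{i\omega})|\le2^{-p}$ and $\|(e^{i\omega}I-J)^{-1}g\|\le2T$.

*Proof.* Put $f(\omega)=|\Psi(e^{i\omega})|^2$. From $|e^{i\omega}-\lambda|^2=\gamma^2+4\lambda\sin^2(\omega/2)$ we get

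$$\max(\gamma^2,\omega^2/4)\le|e^{i\omega}-\lambda|^2\le\gamma^2+\omega^2,\qquad|\omega|\le\pi. \tag{10}$$

(a) The first four bounds follow from (7), the definition of $\sigma$, and $P=I$. Let $\Gamma=\sum_{j\ge0}J^jgg^\top(J^j)^\top$. Iterating $P\preceq JPJ^\top+gg^\top$ gives $I\preceq\Gamma$. Hence

$$\|c^\top J^t\|^2\le c^\top J^t\Gamma(J^t)^\top c\le c^\top\Gamma c=\frac1{2\pi}\int_{-\pi}^\pi f\le4^p.$$

Now use $J^t=G^t+\sum_{j<t}G^{t-1-j}bc^\top J^j$.

(b) Comparing the coefficients of $z^p$ in (8) gives $\sigma^2\det G=\lambda^p$. Each eigenvalue $\mu$ of $G$ therefore has $0<|\mu|<1$, and (8) gives $|\mu-\lambda|\,|\mu^{-1}-\lambda|=4\gamma^2$. Since $|\mu^{-1}-\lambda|\ge|1-\lambda\mu|\ge|\mu-\lambda|$, we obtain

$$|\mu-\lambda|\le2\gamma. \tag{11}$$

Thus $\sigma^2\le(\lambda/(\lambda-2\gamma))^p\le e^{3p\gamma}$.

The function $h(z)=\det(I-zJ)/\det(I-zG)$ has no zeros or poles in the closed unit disc, and $\log h(z)=-az+O(z^2)$ near zero. By (8), $\log(1+f(\omega))=\log\sigma^2-2\operatorname{Re}\log h(e^{i\omega})$. Taking Fourier coefficients,

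$$\log\sigma^2=\frac1{2\pi}\int_{-\pi}^\pi\log(1+f)\,d\omega,\qquad a=\frac1{2\pi}\int_{-\pi}^\pi\log(1+f)\cos\omega\,d\omega .$$

We have $f\ge2^p$ for $|\omega|\le\gamma$, and $f\le(2\gamma)^{2p}$ for $|\omega|\ge\pi/2$. Therefore

$$\log\sigma^2\ge a\ge\frac{\log2}{\pi}\,p\gamma\cos\gamma-\frac12(2\gamma)^{2p}\ge\frac{p\gamma}5 .$$

(c) Let $z=e^{i\omega}$. By (10), $|z-\lambda|\ge4\gamma$, which proves the first bound. By (11), $z$ is at distance at least $2\gamma$ from the spectrum of $G$. Davies and Simon [21] prove that any $p\times p$ matrix $G$ and any $z$ outside its spectrum with $|z|\ge\|G\|$ satisfy

$$\|(zI-G)^{-1}\|\le\frac{\cot(\pi/(4p))}{\operatorname{dist}(z,\operatorname{spec}G)} .$$

Here this is at most $p/\gamma\le T$. Finally, $(zI-J)^{-1}g=(zI-G)^{-1}(g+b\Psi(z))$. ∎

By (5) and Lemma 1(b), every fixed power of $\sigma T$ is $e^{O(p)}$.

### 5.2 Producing the signal with an autonomous system

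**Lemma 2.** There are $N\le6q$, a vector $\vartheta\in\mathbb R^N$ linear in $(\mathbf s(1),\xi)$, and a vector $\tilde s\in\mathbb R^T$ linear in $\vartheta$, such that

$$\mathbb E\|s-\tilde s\|^2\le T^{-3},\qquad\mathbb E\|\vartheta\|^2\le5T^2,\qquad \sigma^{-1}(H_\tau\tilde s)(t)=\vartheta^\top F_\tau^{t-1}\phi_\tau .$$

Here $\phi_+=\sigma^{-1}(0,c,0)$, $\ \phi_-=\sigma^{-1}(0,c,-c)$, and

$$F_+^\top=\begin{pmatrix}Q&0&0\\ ge^\top&G&0\\0&0&0\end{pmatrix},\qquad F_-^\top=\begin{pmatrix}Q&0&0\\ ge^\top&J&0\\0&-bc^\top&-G\end{pmatrix},$$

for a fixed orthogonal matrix $Q$ and a fixed vector $e$ with $\|e\|\le1$. In particular, $\|F_+^t\|\le1+t$.

*Proof.* Expand $\xi(t)=T^{-1/2}\sum_\omega\widehat\xi_\omega e^{i\omega(t-1)}$ over the multiples $\omega$ of $2\pi/T$ in $(-\pi,\pi]$. The coefficients are uncorrelated with unit variance. Let $\xi_{\rm lo}$ be the part with $|\omega|<8\gamma$, which involves at most $8q/\pi+1\le4q$ frequencies. Then $\xi_{\rm lo}(t)=e^\top Q^{t-1}\psi$. Here $\psi$ is the standard Gaussian vector of its coefficients in the real orthonormal Fourier basis, $Q$ is a direct sum of $1$ and plane rotations, and $\|e\|^2\le4q/T\le1$.

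The real sequence

$$\mathbf r(t)=T^{-1/2}\sum_{|\omega|\ge8\gamma}\widehat\xi_\omega e^{i\omega(t-1)}(e^{i\omega}I-J)^{-1}g$$

solves the recursion for $\mathbf s$ with input $\xi-\xi_{\rm lo}$. So $\tilde{\mathbf s}=\mathbf s-\mathbf r$ solves it with input $\xi_{\rm lo}$. Put $\tilde s(t)=c^\top\tilde{\mathbf s}(t)$ and $\vartheta=(\psi,\tilde{\mathbf s}(1),0)$, where the last block has length $p$. By Lemma 1(c),

$$\mathbb E\|s-\tilde s\|^2\le T4^{-p}\le T^{-3},\qquad \mathbb E\|\vartheta\|^2\le4q+p+4T^2\le5T^2 .$$

Define $\mathbf u_\tau(1)=0$ and $\mathbf u_\tau(t+1)=\tau(G\mathbf u_\tau(t)+b\tilde s(t))$. Then $(H_\tau\tilde s)(t)=c^\top(\tilde{\mathbf s}(t)-\mathbf u_\tau(t))$. The vector $(Q^{t-1}\psi,\tilde{\mathbf s}(t),\mathbf u_-(t))$ starts at $\vartheta$ and evolves by $F_-^\top$. The vector $(Q^{t-1}\psi,\tilde{\mathbf s}(t)-\mathbf u_+(t),0)$ starts at $\vartheta$ and evolves by $F_+^\top$. This proves both representations. ∎

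### 5.3 Producing the signal by feedback

Every state coordinate receives unit noise, so we amplify the filter state to make its noise negligible. Set $K=\sigma T^3$ and

$$B=\begin{pmatrix}a&c^\top G/K\\ Kb&G\end{pmatrix}=\begin{pmatrix}c^\top/K\\ I\end{pmatrix}\begin{pmatrix}Kb&G\end{pmatrix}.$$

The product of these factors in the opposite order is $J$. Hence $B$ is similar to $J\oplus0$, and $\|B^t\|\le e^{O(p)}$ for $t\le T$.

**Lemma 3.** Let $(y,u)\in\mathbb R\times\mathbb R^p$ start at zero and evolve with transition matrix $\tau B$ and noise $(\eta^y,\eta^u)$. Suppose an input $v(t)$ is added to the equation for $y(t)$. Then

$$H_\tau y=\eta^y+v+\varrho,$$

where $\varrho$ is a linear function of $\eta^u$ with $\varrho(1)=0$ and $\mathbb E\|\varrho\|^2\le T^{-4}$.

*Proof.* We have $u(t)=K\sum_{j=1}^{t-1}\tau^jG^{j-1}b\,y(t-j)+\sum_{j=1}^tG^{t-j}\eta^u(j)$. Substituting this into the equation for $y(t+1)$ gives the identity, with

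$$\varrho(t+1)=\tau K^{-1}c^\top G\sum_{j=1}^tG^{t-j}\eta^u(j).$$

Each entry of $\varrho$ has variance at most $\sigma^2T/K^2=T^{-5}$. ∎

The next lemma will establish admissibility.

**Lemma 4.** Let $A$ be block triangular with at most five diagonal blocks. Suppose each is a direct sum of matrices among $0,\pm Q,\pm J,\pm G,\pm B$ and their transposes, and that $\|A\|\le e^{O(p)}$. Then $A$ has spectral radius at most one, $l^*(A)\le5p$, and $\max_{t\le T}\|A^t\|\le e^{O(p)}$. If $\pm B$ occurs, then $l^*(A)\ge p$.

*Proof.* The minimal polynomial of $A$ is a multiple of that of each diagonal block and divides their product. This gives the spectral claims. Next, expand $A^t$ into words in the diagonal and off-diagonal parts of $A$. Words with five or more off-diagonal factors vanish. There are $O(T^4)$ others, and each has norm $e^{O(p)}$ by the bounds on the powers of $Q,J,G,B$. ∎

## 6 Proof of Theorem 1

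We prove Theorem 1 and (4) together, taking $\zeta=1$ in the construction for Theorem 1. By Lemma 1(b), (6), and the condition on $T$,

$$\sigma\ge\exp\big(4dL/(C_1T)\big)\ge T^4. \tag{12}$$

**The system.** All coordinates start at zero. Take two independent subsystems $(y_j,u_j)$, $j=1,2$, with transition matrix $B$. With $R=\sigma T^3/\zeta$, add

$$w_j(t+1)=F_+w_j(t)+RF_+\phi_+\,y_j(t)+\eta^{w_j}(t+1).$$

Write $X=(y_1,y_2,w_1,w_2)$, and add one coordinate

$$z(t+1)=(\beta,\theta)^\top X(t)+\eta^z(t+1),\qquad\beta\in\mathbb R^2,\ \theta\in\mathbb R^{2N}.$$

This uses at most $14q+3\le d$ coordinates, and the rest are pure noise. Only $(\beta,\theta)$ is unknown. Give it the independent priors $\beta\sim N(0,\sigma^2I)$ and $\theta\sim N(0,\zeta^2T^{-2}I)$.

**Admissibility.** With prior probability $1-O(1/T)$, we have $\|\beta\|\le\sigma T$ and $\|\theta\|\le\zeta$. On this event, replacing $w_j$ by $\zeta w_j$ gives a similar matrix of norm $(\sigma T)^{O(1)}$, to which Lemma 4 applies. So $\|A^t\|\le e^{O(p)}/\zeta$, and $\mathbb E\|x(t)\|^2\le e^{C_0p}/\zeta^2$ for $t\le T$.

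The matrix $A$ is within $\zeta$ of the span of its known part and the two matrix units corresponding to $\beta$. Adding the matrix units for $\theta$ gives a space of dimension at most $3+2N\le d$ that contains $A$. For $\zeta=1$, (2) follows from Lemmas 1(b) and 4.

**An approximate linear relation among the states.** Write $H=H_+$, and let $\Phi$ be the $T\times N$ matrix with rows $(F_+^{t-1}\phi_+)^\top$. By (9), the vector $\iota=\sigma^{-1}H(s+\varepsilon)$ is standard Gaussian. By Lemma 2,

$$\iota=\Phi\vartheta+\sigma^{-1}H(\varepsilon+s-\tilde s).$$

Multiply by $\iota^\top$ and take expectations. By Bessel's inequality, this gives deterministic matrices $\Theta,\Delta$ with

$$I=\Phi\Theta+H\Delta,\qquad\|\Theta\|_F^2\le5T^2,\qquad\|\Delta\|_F^2\le2T/\sigma^2. \tag{13}$$

From the observed sequences, define

$$\chi_j=Hy_j,\qquad\vartheta_j=\Theta\chi_j,\qquad v_j=\Phi\vartheta_j,\qquad e_j=\Delta\chi_j .$$

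By (13), $v_j=H(y_j-e_j)$. The truncated convolution $(v*y)(t)=\sum_{i=1}^tv(i)y(t+1-i)$ is commutative and associative, and $H$ acts by convolution. Therefore

$$v_2*y_1-v_1*y_2=e_1*\chi_2-e_2*\chi_1. \tag{14}$$

Let $\nu_j(t)=\sum_{i=1}^tF_+^{t-i}\eta^{w_j}(i)$. The recursion for $w_1$ gives

$$(v_2*y_1)(t)=v_2(1)y_1(t)+R^{-1}\vartheta_2^\top\big(w_1(t)-\nu_1(t)\big),$$

and the same holds with the indices exchanged. Define the random vector

$$\delta=\big(v_2(1),\,-v_1(1),\,\vartheta_2/R,\,-\vartheta_1/R\big).$$

Then (14) becomes

$$\delta^\top X(t)=(e_1*\chi_2-e_2*\chi_1)(t)+R^{-1}\big(\vartheta_2^\top\nu_1(t)-\vartheta_1^\top\nu_2(t)\big). \tag{15}$$

By Lemma 3, $\mathbb E\|\chi_j\|^2\le T+1$ and $\chi_1(1)\sim N(0,1)$. Also $\mathbb E\sum_t\|\nu_j(t)\|^2\le T^5$, since $\|F_+^t\|\le1+t$ and $N\le T$. Hence the event

$$\mathcal E=\Big\{|\chi_1(1)|\ge0.1,\quad \|\chi_j\|^2\le CT,\quad \sum_{t\le T}\|\nu_j(t)\|^2\le CT^5\ \ (j=1,2)\Big\}$$

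has probability at least $0.9$. Both $\mathcal E$ and $\delta$ are functions of the data.

On $\mathcal E$, (13) gives $\|e_j\|\lesssim T/\sigma$ and $\|\vartheta_j\|^2\lesssim T^3$. Let $\delta_\beta$ consist of the first two entries of $\delta$. Since $v_j(1)=\chi_j(1)-e_j(1)$, (12) implies $0.05\le\|\delta_\beta\|\lesssim\sqrt T$. Using $\|e*\chi\|\le\sqrt T\|e\|\|\chi\|$ in (15), the matrix $\Sigma_X=\sum_{t<T}X(t)X(t)^\top$ satisfies

$$\delta^\top\Sigma_X\delta\lesssim T^4/\sigma^2+T^8/R^2\lesssim T^4/\sigma^2 .$$

It is a principal submatrix of the full sample covariance. By (12), the smallest eigenvalue of the latter is thus at most $C/\sigma\le\sigma^{-1/4}$. This proves the covariance claim.

**The estimation error.** The coordinate $z$ feeds into no other coordinate. The posterior of $(\beta,\theta)$ is Gaussian with precision

$$\Omega=\Sigma_X+\operatorname{diag}(\sigma^{-2}I_2,\ T^2\zeta^{-2}I_{2N}).$$

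On $\mathcal E$, the bounds above give $\delta^\top\Omega\delta\lesssim T^4/\sigma^2$. For the unit vector $\bar\delta=(\delta_\beta/\|\delta_\beta\|,0)$, the Cauchy–Schwarz inequality yields

$$\bar\delta^\top\Omega^{-1}\bar\delta\ge\frac{\|\delta_\beta\|^2}{\delta^\top\Omega\delta}\gtrsim\frac{\sigma^2}{T^4}\ge\sigma .$$

A Gaussian variable falls within $0.1$ standard deviations of any given number with probability at most $0.08$. So every estimator has squared error at least $\sigma/C$ with probability at least $0.8$. Lemma 6 in Section 8 then bounds the minimax error below by $\sigma/(4C)\ge\sigma^{1/4}$. In view of (12), this proves Theorem 1 and (4). ∎

## 7 Proofs of Theorems 2 and 3

It remains to prove Theorem 2 and (3). Fix $\zeta\in(0,1]$ and an integer $1\le n\le d/L$. The unknowns are a sign $\tau$ and vectors $\vartheta_1,\dots,\vartheta_n\in\mathbb R^N$.

**The system.** The state consists of $w_\pm\in\mathbb R^N$ and, for $j\le n$, of $y_j\in\mathbb R$ and $u_{j,\pm}\in\mathbb R^p$. This uses $2N+n(2p+1)\le d$ coordinates, and the rest are pure noise. Suppressing the noise terms, the dynamics are

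$$\begin{aligned}
w_\pm(t+1)&=\mp F_-\,w_\pm(t),\\
u_{j,\pm}(t+1)&=\pm\big(Kb\,y_j(t)+Gu_{j,\pm}(t)\big),\\
y_j(t+1)&=\tau\big(a\,y_j(t)+K^{-1}c^\top Gu_{j,\tau}(t)\big)+R^{-1}\vartheta_j^\top w_\tau(t).
\end{aligned}$$

In this section, $R=T^5\zeta^{-1}\max_{0\le t\le T}\|F_-^t\|$, which is at most $e^{O(p)}/\zeta$ by Lemma 4. The initial state is $w_\pm(0)=R\phi_-$, with zeros elsewhere.

Write the transition matrix as $A=W_\tau+D$, where $D$ contains the entries $\vartheta_j/R$. For the prior, let $\tau$ be uniform and, independently, let the $\vartheta_j$ be independent copies of $\vartheta$ from Lemma 2.

**Admissibility.** Since $\mathbb E\|D\|_F^2\le5nT^2/R^2$, we have $\|D\|_F\le\zeta$ with probability at least $1-5T^{-7}$. On this event $\|A\|\le(\sigma T)^{O(1)}$, and Lemma 4 applies. Three diagonal blocks come from $w_\pm$, one from the pairs $(y_j,u_{j,\tau})$, and one from the $u_{j,-\tau}$. Thus (2) holds, and for $t\le T$,

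$$\mathbb E\|x(t)\|^2\le(\|x_0\|^2+dT)\max_{i\le T}\|A^i\|^2\le e^{C_0p}/\zeta^2 .$$

**The sign cannot be learned.** Let $\mathcal N$ collect the noise in all coordinates other than $y_1,\dots,y_n$. The corresponding rows of $A$ do not depend on the unknowns. So the trajectory is a fixed invertible function of $(y_1,\dots,y_n,\mathcal N)$.

Let $\tilde s_j$ be the sequence that Lemma 2 associates with $\vartheta_j$. That lemma and the identity $H_+U=UH_-$ give, for both signs,

$$\vartheta_j^\top(-\tau F_-)^{t-1}\phi_-=\sigma^{-1}(H_\tau\tilde s_j^{-\tau})(t).$$

The left side is the contribution of $w_\tau(0)$ to the equation for $y_j(t)$. By Lemma 3,

$$H_\tau y_j=\eta^{y_j}+\sigma^{-1}H_\tau\tilde s_j^{-\tau}+\varrho_j+\varrho_j', \tag{16}$$

where $\varrho_j'(t+1)=R^{-1}\vartheta_j^\top\sum_{i=1}^t(-\tau F_-)^{t-i}\eta^{w_\tau}(i)$. We have $\mathbb E\|\varrho_j\|^2\le T^{-4}$, and the choice of $R$ gives $\mathbb E\|\varrho_j'\|^2\le5T^{-6}$.

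Fix $\tau$. The noises $\eta^{y_j}$ are independent of $\mathcal N$ and of the other terms on the right of (16). By Lemma 5 in Section 8, deleting all $\varrho_j+\varrho_j'$ changes the law of $(y_1,\dots,y_n,\mathcal N)$ by $O(nT^{-2})$ in total variation.

After this deletion, the $y_j$ are independent of each other and of $\mathcal N$. By (9),

$$\sigma y_j=\sigma H_\tau^{-1}\eta^{y_j}+\tilde s_j^{-\tau}\ \overset{\text{law}}{=}\ \varepsilon+s^\tau+\tilde s_j^{-\tau},$$

with three independent terms on the right. Now replace each $\tilde s_j$ by the copy of $s$ that it approximates. By Lemmas 2 and 5, this costs at most $nT^{-3/2}$ in total variation.

Each $\sigma y_j$ is then a sum of white noise, a copy of $s^+$, and a copy of $s^-$, all independent. This law is the same for both signs. Since $n\le T$, the laws of the trajectory given $\tau=+1$ and $\tau=-1$ are within $O(T^{-1/2})$ of each other. Every test for $\tau$ therefore errs with probability at least $0.47$.

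**The estimation error.** The diagonal entries of $A$ at $y_1,\dots,y_n$ all equal $\tau a$. Given $\widehat A$, estimate $\tau$ by the sign of the sum of its corresponding entries. When this test errs, the Cauchy–Schwarz inequality, Lemma 1(b), and (6) give

$$\|\widehat A-A\|_F^2\ge na^2\gtrsim n\,(dL/T)^2 .$$

By Lemma 6, the same order bounds the minimax error from below in each of the following two cases.

For (3), take $\mathcal S=\operatorname{span}(W_+,W_-)$ and $n=\lfloor d/L\rfloor$.

For Theorem 2, take $\zeta=1$ in the construction and $n=\lfloor\min(k/d,\,d/L)\rfloor$. Enlarge $\mathcal S$ by the $2nN$ matrix units in the rows of the $y_j$ and the columns of $w_\pm$. Then $A\in\mathcal S$ exactly, and $\dim\mathcal S\le2+12nq\le k$. ∎

## 8 Auxiliary Probabilistic Results

**Lemma 5.** Let $Z$ be a standard Gaussian vector independent of $(V,V',Y)$. The laws of $(Z+V,Y)$ and $(Z+V',Y)$ are within $\frac12\mathbb E\|V-V'\|$ in total variation.

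*Proof.* Condition on $(V,V',Y)$, apply Pinsker's inequality, and average. ∎

**Lemma 6.** Fix $(\mathcal S,x_0)$ and a prior under which $A$ is admissible with probability at least $0.99$. Suppose every estimator based on one trajectory has $\|\widehat A-A\|_F^2\ge r$ with probability at least $0.47$. Then the condition in Definition 2 holds with $r/4$, for every $M$.

*Proof.* After conditioning the prior on admissibility, the error probability is still at least $0.46$. Draw $A_1,\dots,A_M$ independently from the conditioned prior. For estimating $A_m$, the other trajectories are only independent randomness. So the fraction of systems with squared error at least $r$ has mean at least $0.46$. It is therefore at least $1/4$ with probability at least $(0.46-0.25)/0.75>1/4$. The supremum over admissible matrices is at least this average over the prior. ∎

*Proof of Proposition 1.* Consider one system, and write $A=A^\circ+D$ with $A^\circ\in\mathcal S$ and $\|D\|_F\le\zeta$. For an orthonormal basis $(E_i)$ of $\mathcal S$, put

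$$V_{ij}=\operatorname{tr}(E_i\Sigma E_j^\top),\qquad S_i=\sum_{t<T}\langle E_ix(t),\eta(t+1)\rangle .$$

With probability $1-O(\kappa^{-2})$,

$$\operatorname{tr}\Sigma\le T\kappa^3,\qquad\Sigma\succeq TI/C,\qquad S^\top(V+I)^{-1}S\le\log\det(V+I)+4\log\kappa .$$

The first bound is Markov's inequality. The second is the small-ball bound of [2] (see also [4]). For unit Gaussian noise, it states that the event $\{\Sigma\preceq T\bar\kappa I,\ \Sigma\not\succeq TI/C\}$ has probability at most $\delta$ once $T\ge C(d\log(2\bar\kappa)+\log(1/\delta))$. The third is the self-normalized inequality [22, Theorem 1], applied by revealing the noise one coordinate at a time.

On this event $TI/C\preceq V\preceq T\kappa^3I$. Hence least squares over $\mathcal S$ satisfies

$$\|\widehat A-A^\circ\|_F^2\lesssim\frac{S^\top V^{-1}S+\operatorname{tr}(D\Sigma D^\top)}{T}\lesssim\frac{k\log\kappa+\zeta^2\operatorname{tr}\Sigma}{T}.$$

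Project $\widehat A$ onto the Frobenius ball of radius $\sqrt\kappa$. This ball contains $A$, because $\|A\|_F^2\le\mathbb E\|x(2)\|^2$. The exceptional event then contributes $O(1/\kappa)=O(1/T)$ to the expected squared error. Since $\mathbb E\operatorname{tr}\Sigma\le T\kappa$, the expected squared error is $O(k\log\kappa/T+\kappa\zeta^2)$. Average over the systems and apply Markov's inequality. ∎

## 9 Concluding Remarks

The growth of the states limits joint learning in all three ways that appear in the analysis of [1]: the required trajectory length, the per-system error, and the cost of misspecification. Neither knowledge of the basis nor additional systems remove these limits.

The upper and lower bounds on the per-system error match at $T\asymp d\log\kappa$. For longer trajectories our lower bounds decay as $T^{-2}$, and we do not claim that (1) is tight there. We also do not address the logarithm in the cost of learning the basis. Our examples have entries that grow with $T$, and those for Theorem 2 and (3) use a large known initial state; [1] allows both. We do not know whether those two bounds hold for systems started at rest.

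## References

[1] A. Modi, M. K. S. Faradonbeh, A. Tewari, G. Michailidis. Joint learning of linear time-invariant dynamical systems. arXiv:2112.10955.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT, 2018.

[3] T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. ICML, 2019.

[4] A. Tsiamis, I. Ziemann, N. Matni, G. J. Pappas. Statistical learning theory for control: a finite sample perspective. arXiv:2209.05423.

[5] Y. Jedra, A. Proutiere. Sample complexity lower bounds for linear system identification. arXiv:1903.10343.

[6] S. Tu, R. Frostig, M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193.

[7] A. Tsiamis, G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120.

[8] A. Bakshi, A. Liu, A. Moitra, M. Yau. A new approach to learning linear dynamical systems. arXiv:2301.09519.

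[9] Y. Zhou, S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.

[10] T. T. C. K. Zhang, L. F. Toso, J. Anderson, N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. arXiv:2308.04428.

[11] Y. Tian, Y. Gu, Y. Feng. Learning from similar linear representations: adaptivity, minimaxity, and robustness. arXiv:2303.17765.

[12] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[13] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.

[14] M. A. Naeem, M. Pajic. High dimensional geometry and limitations in system identification. arXiv:2305.12083.

[15] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

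[16] B. D. O. Anderson, J. B. Moore. *Optimal Filtering.* Prentice-Hall, 1979.

[17] H. J. Landau, H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. *Bell Syst. Tech. J.* 41, 1962.

[18] H. R. Moon, B. Perron, P. C. B. Phillips. Incidental trends and the power of panel unit root tests. *J. Econometrics* 141, 2007.

[19] G. Xu, H. Liu, L. Tong, T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 1995.

[20] P. C. B. Phillips, T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory* 29, 2013.

[21] E. B. Davies, B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *J. Approx. Theory* 141, 2006.

[22] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
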